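\documentclass[12pt,draftcls,onecolumn,romanappendices]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\derb}{\left(\frac{d}{dt}\right)}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\col}{\operatorname{col}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Smoothness thresholds for the stability of\\ switched linear differential systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
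We determine how much smoothness at the switching instants makes switching between stable linear differential equations stable. Consider two scalar equations of orders $n_1\geq n_2\geq 1$, and trajectories with $k$ continuous derivatives. For $k\geq n_1-1$, a strictly positive-real completion of degree at most $m$ guarantees stability if and only if $m\leq 2k+2-n_1-n_2$ or $k\geq n_1+n_2-2$. In particular, for $n_2\geq2$ we construct pairs with an unbounded trajectory having $n_1+n_2-3$ continuous derivatives, the largest number possible. Whenever $n_1\geq n_2+2$ we construct an unstable system with standard gluing conditions and a strictly proper completion; this answers a question of Mayo-Maldonado, Rapisarda and Rocha. Finally, we prove that $k>(n_1+n_2)/2$ suffices for almost every pair, and that this bound is sharp if $n_1\geq3$ and $n_2\geq2$.
\end{abstract}

\section{Introduction}

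When the modes of a switched system are given by higher-order differential equations, the model must also say how the solutions of different modes are joined. In the framework of Mayo-Maldonado, Rapisarda and Rocha \cite{MRR} this is done by \emph{gluing conditions}, which relate the derivatives of a trajectory on the two sides of a switching instant. A natural requirement, for example when one controller hands over to another, is that the trajectory and several of its derivatives do not jump. One may expect smoother transitions to favour stability.

Consider two scalar modes $p\derb w=0$ and $q\derb w=0$, with $p$ and $q$ Hurwitz of degrees $n_1\geq n_2\geq1$. For $n_1>n_2$, the \emph{standard} gluing conditions of \cite{MRR} preserve exactly the derivatives needed to initialise the new mode. Th.~4 of \cite{MRR} proves stability if $q/p$ is strictly positive-real, which forces $n_1=n_2+1$. To go further, that paper introduces \emph{positive-real completions}: polynomials $M$ for which $Mq/p$ is strictly positive-real. It derives a completion from a suitable multiple Lyapunov function, and it closes its section~IV by asking whether the converse holds.

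There are thus two ways in which one could try to improve the positive-real test. One can assume only that a completion exists. One can also require more continuous derivatives, so that a switch is possible only from certain states; gluing conditions of this kind are admitted in \cite{MRR} (see Remark~3 \emph{ibid.}). In this paper we find the exact limits of both. Write $n:=n_1+n_2$, and let $k$ be the number of continuous derivatives.
\begin{itemize}
\item For $k\geq n_1-1$, a completion of degree at most $2k+2-n$ implies stability. If moreover $k\leq n-3$, a completion of degree $2k+3-n$ does not.
\item For $k\geq n-2$ no hypothesis is needed beyond stability of the modes. This holds for any finite number of modes and variables, with $n$ the sum of the two largest McMillan degrees.
\item Under standard gluing conditions, for all $n_1\geq n_2+2$, even a completion with $Mq/p$ strictly proper does not imply stability. The question of \cite{MRR} therefore has a negative answer.
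\item For almost every bank of scalar modes, $k>n/2$ implies stability. If $n_1\geq3$ and $n_2\geq2$, an open set of pairs is unstable for $k=\lfloor n/2\rfloor$.
\end{itemize}

Apart from \cite{MRR} and its scalar precursor \cite{RWRN}, the closest earlier work concerns two modes of equal order in state-space form. There $k=n_1-1$ is arbitrary switching between companion matrices, for which positive-realness is the classical test \cite{SN}. The value $k=n_1$ allows switching only where the two vector fields agree, as in a continuous piecewise linear system. A continuous matching of two stable linear systems is stable in the plane \cite{FPRT}, but Carmona, Freire, Ponce and Torres showed that it can be unstable in dimension three \cite{CFPT}. These facts correspond to $(n_1,n_2,k)=(2,2,2)$ and $(3,3,3)$. We know of no earlier unstable example with $k>n_1$. For equal orders $n_1\geq3$ we reach the optimal value $k=2n_1-3$, and we show that $k=n_1$ is the largest value for which instability can be robust. Other known limits on stability tests concern the complexity of Lyapunov functions \cite{MBC,AJ} and decidability \cite{SLL}; they allow switching from every state.

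Several of our tools are borrowed. Polynomial multipliers and the associated Lyapunov functions go back to Brockett and Willems \cite{BW}, and we handle them with quadratic differential forms \cite{QDF}, as in \cite{MRR}. Our examples use the branches of the Lambert function \cite{Lambert}. The generic result rests on the linear independence argument in Ax's proof of the functional Schanuel conjecture \cite{Ax}. Rational approximation of exponents and valuations were used for exponential equations in \cite{Zilber,Gallinaro}.

Section~\ref{sec:def} introduces smooth gluing conditions and a method for constructing growing trajectories. Section~\ref{sec:main} gives the trade-off between smoothness and positive-realness. Section~\ref{sec:standard} treats standard gluing conditions, and section~\ref{sec:generic} generic modes. Appendix~\ref{app:back} contains notation and background, and Appendix~\ref{app:proofs} contains the proofs.

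\section{Switched Systems with Smooth Gluing Conditions}\label{sec:def}

\subsection{Basic definitions}

Throughout, a \emph{bank} consists of $N\geq2$ asymptotically stable behaviours $\B_i=\ker R_i\derb$ in the same variables (see App.~\ref{app:beh}). We order their McMillan degrees as $n_1\geq n_2\geq\dots\geq n_N\geq1$, and we set
\[
n:=n_1+n_2\;.
\]
A \emph{pair} $(p,q)$ is a bank of two scalar modes $\B_1=\ker p\derb$ and $\B_2=\ker q\derb$. A switching signal is a right-continuous piecewise constant map from $\R$ to $\{1,\dots,N\}$, whose switching instants form a finite sequence or a sequence increasing to infinity.

\begin{definition}\label{def:smooth}
Given a bank and an integer $k\geq0$, we denote by $\Sigma_k$ the switched linear differential system (SLDS) with gluing conditions
\[
G^-_{i\rightarrow l}(\xi)=G^+_{i\rightarrow l}(\xi)=\col(I,\xi I,\dots,\xi^kI)\;,\qquad i\neq l\;.
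\]
Its trajectories are the functions of class $C^k$ which, for some switching signal, satisfy the equations of the active mode between switching instants. An SLDS is \emph{asymptotically stable} if all its trajectories tend to zero as $t\to\infty$.
\end{definition}

If $k\geq n_1-1$, a trajectory has at most one continuation after a switch, so these gluing conditions are well-posed in the sense of Def.~3 of \cite{MRR}. A switch need not alter the trajectory. We call an instant at which $w$ is not analytic a \emph{break} of $w$. Between consecutive breaks, $w$ coincides with a single solution of a mode, which we regard as a function on $\R$ and call a \emph{piece} of $w$.

\begin{definition}\label{def:comp}
A \emph{completion} of the pair $(p,q)$ is a polynomial $M\in\R[\xi]$ such that
\[
\re\frac{M(j\omega)q(j\omega)}{p(j\omega)}>0\qquad\mbox{for all }\omega\in\R\;.
\]
We call it \emph{strictly proper} if $Mq/p$ is strictly proper.
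\end{definition}

This is the strictly positive-real completion of Def.~6 of \cite{MRR}, extended to allow $n_1=n_2$. The completions obtained in Th.~5 of \cite{MRR} are strictly proper. Some restriction on the degree is needed for the notion to carry information, since $p(\xi)q(-\xi)$ is a completion of every pair.

\subsection{Construction of growing trajectories}

We first describe a transition between two modes by a single polynomial, whose degree measures the lack of smoothness.

\begin{lemma}\label{lem:jump}
Let $p,q\in\R[\xi]$ be such that $P:=pq$ is nonconstant with simple roots. For $J\in\R[\xi]$ with $\deg J<\deg P$ define
\[
u_J(t):=\sum_{p(\lambda)=0}\frac{J(\lambda)}{P'(\lambda)}e^{\lambda t}\;,\qquad
v_J(t):=-\sum_{q(\mu)=0}\frac{J(\mu)}{P'(\mu)}e^{\mu t}\;.
\]
The map $J\mapsto(u_J,v_J)$ is a bijection onto $\ker p\derb\times\ker q\derb$. The derivatives of $u_J$ and $v_J$ of orders $0,\dots,k$ agree at $t=0$ if and only if $\deg J\leq\deg P-2-k$.
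\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:proofs}.\end{IEEEproof}

We now reverse the usual order of things: we choose the transitions and the dwell times first, and the modes afterwards.

\begin{definition}\label{def:seed}
A \emph{seed} is a tuple $(J_0,J_1,\tau,\sigma,\kappa)$, with $J_0,J_1\in\R[\xi]$ nonzero, $\tau,\sigma>0$ and $\kappa>1$. It is \emph{coprime} if $J_0$ and $J_1$ are. A pair $(p,q)$ \emph{fits} the seed if $p$ and $q$ each have simple roots, the roots of $p$ are simple zeros of $F$, and those of $q$ are simple zeros of $G$, where
\[
F(\xi):=J_1(\xi)-e^{\tau\xi}J_0(\xi)\;,\qquad G(\xi):=e^{\sigma\xi}J_1(\xi)-\kappa J_0(\xi)\;.
\]
\end{definition}

\begin{proposition}\label{prop:seed}
Let $(p,q)$ fit a coprime seed with $\deg J_0,\deg J_1\leq n-2$. Then $p$ and $q$ are coprime, and $\Sigma_0$ has an unbounded trajectory such that $w(t+\tau+\sigma)=\kappa w(t)$ for $t\geq0$. It has $n-2-\deg J_0$ continuous derivatives at each switch to $\B_1$, and $n-2-\deg J_1$ at each switch to $\B_2$.
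\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:proofs}.\end{IEEEproof}

The functions $F$ and $G$ can have many stable zeros even when $J_0$ and $J_1$ have very low degree.

\begin{lemma}\label{lem:lambert}
For all integers $a,b\geq1$ there exist a monic Hurwitz polynomial $p_*$ of degree $a$, and a Hurwitz polynomial $q_*$ of degree $b$ with $q_*(0)=1$, such that for every $0<\sigma<\frac14$ the polynomials $p_*(\xi)$ and $q_*(\sigma\xi)$ fit the seed $\left(1,-\xi,\pi a,\sigma,\frac1{4\sigma}\right)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:proofs}.\end{IEEEproof}

\begin{remark}\label{rem:persist}
Fitting persists under small changes of the seed, with $\deg J_0$ and $\deg J_1$ kept below a fixed bound. Indeed, simple zeros move analytically, real ones stay real, and conjugate ones stay conjugate. Following the roots and keeping the leading coefficients, we obtain a nearby pair that fits the new seed. \qed
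\end{remark}

\section{Smoothness, Positive-realness and Stability}\label{sec:main}

Our first result shows that enough smoothness removes the need for any hypothesis linking the modes.

\begin{theorem}\label{th:wronski}
For every bank, with any number of modes and of variables, $\Sigma_k$ is asymptotically stable if $k\geq n-2$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:proofs}.\end{IEEEproof}

In place of a quadratic Lyapunov function, the proof uses a Hankel determinant of derivatives of $w$.

\begin{example}
For $k=n-2$ a trajectory can still have infinitely many breaks. Let the roots of $p$ be distinct points of $-1+j\Z$, and those of $q$ distinct points of $-2+j\Z$. Take $J=1$ in Lemma~\ref{lem:jump}. A time shift by $2\pi$ multiplies each of $u_J$ and $v_J$ by a constant. Multiples of these functions can therefore be joined at $0,2\pi,4\pi,\dots$ with $n-2$ continuous derivatives. \qed
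\end{example}

Below this threshold, each additional continuous derivative allows two more degrees in a completion.

\begin{theorem}\label{th:suff}
Let $k\geq n_1-1$. If the pair $(p,q)$ has a completion of degree at most $2k+2-n$, then $\Sigma_k$ is asymptotically stable.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:proofs}.\end{IEEEproof}

The next result shows that neither theorem can be improved.

\begin{theorem}\label{th:lower}
Let $n_1\geq n_2\geq2$ and $n_1-1\leq k\leq n-3$. There exist coprime Hurwitz polynomials $p$ and $q$, of degrees $n_1$ and $n_2$, which have a completion of degree $2k+3-n$ and for which $\Sigma_k$ has an unbounded trajectory.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:proofs}.\end{IEEEproof}

Since $n_1-1\leq k\leq n-3$ implies $n_2\geq2$, the three theorems combine as follows.

\begin{corollary}\label{cor:law}
Let $n_1\geq n_2\geq1$, $k\geq n_1-1$ and $m\geq0$ be integers. The following statements are equivalent:
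\begin{itemize}
\item[1.] $\Sigma_k$ is asymptotically stable for every pair of degrees $n_1,n_2$ that has a completion of degree at most $m$;
\item[2.] $m\leq 2k+2-n$ or $k\geq n-2$.
\end{itemize}
\end{corollary}

\begin{remark}
Adding modes to a bank, or adding variables that vanish identically, does not remove an unbounded trajectory. Hence the bound $n-2$ of Th.~\ref{th:wronski} is optimal for every number of variables and every list of McMillan degrees with $n_2\geq2$. \qed
\end{remark}

\section{Positive-real Completions and Standard SLDS}\label{sec:standard}

Let $n_1>n_2$. The \emph{standard SLDS} of a pair (see Def.~5 of \cite{MRR}) requires $n_1-1$ continuous derivatives at a switch to $\B_1$, and $n_2-1$ at a switch to $\B_2$. If $n_1=n_2+1$, a strictly proper completion is a constant, and Th.~4 of \cite{MRR} gives stability. This is the only case in which such a completion suffices.

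\begin{theorem}\label{th:standard}
Let $n_2\geq1$ and $n_1\geq n_2+2$. There exist coprime Hurwitz polynomials $p$ and $q$, of degrees $n_1$ and $n_2$, which have a strictly proper completion and whose standard SLDS has an unbounded trajectory of class $C^{n_1-3}$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:proofs}.\end{IEEEproof}

By Th.~1 of \cite{MRR}, these systems have no multiple Lyapunov function. In the lowest degrees there is an example that can be checked by hand.

\begin{example}
Let $p=(\xi+1)^2(\xi+15)$, $q=\xi+8$ and $M=\xi+1$. Then
\[
\re\frac{M(j\omega)q(j\omega)}{p(j\omega)}=\frac{120+8\omega^2}{(1+\omega^2)(225+\omega^2)}>0\;.
\]
Suppose that a trajectory leaves $\B_2$ at $t=0$ with $w(0)=1$. It enters $\B_1$ with $w'(0)=-8$ and $w''(0)=64$, so that
\[
w(t)=\left(\tfrac34-\tfrac72t\right)e^{-t}+\tfrac14e^{-15t}\;,\qquad w(1)<-1.01\;.
\]
Return to $\B_2$ at $t=1$, stay there for a time $10^{-3}$, and repeat. Each cycle multiplies $|w|$ by more than $1.01\,e^{-0.008}>1$. \qed
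\end{example}

\begin{remark}
The class $C^{n_1-3}$ in Th.~\ref{th:standard} is optimal. If $M$ is a strictly proper completion, then $Mq/p$ has positive real part in the closed right half-plane, so $Mq$ is Hurwitz of degree $n_1-1$. A standard trajectory of $(p,q)$ of class $C^{n_1-2}$ is also a standard trajectory of $(p,Mq)$. It tends to zero by Th.~4 of \cite{MRR}. \qed
\end{remark}

\section{Stability of Generic SLDS}\label{sec:generic}

The roots in Lemma~\ref{lem:lambert} are finely tuned. We now ask how much smoothness is needed without such tuning. We identify the scalar banks of given degrees with an open subset of $\R^{n_1+\dots+n_N}$, through the coefficients of their monic polynomials.

A cycle through $\B_1$ and $\B_2$ introduces $n$ coefficients and two dwell times, and imposes $2(k+1)$ conditions. This suggests that a trajectory cannot keep breaking if $k>n/2$. The count is not a proof: the same finitely many roots enter every cycle, so the conditions cannot be perturbed independently. Its conclusion is nevertheless true.

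\begin{theorem}\label{th:generic}
Fix $n_1\geq\dots\geq n_N\geq1$ and an integer $k>n/2$. For Lebesgue-almost every scalar bank with these degrees, each trajectory of $\Sigma_k$ has at most
\[
\frac{\max\{0,\,2n_1-4\}}{2k-n}
\]
breaks. In particular, $\Sigma_k$ is asymptotically stable for almost every such bank.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:proofs}.\end{IEEEproof}

\begin{theorem}\label{th:open}
Let $n_1\geq n_2\geq2$, $n_1\geq3$ and $k=\lfloor n/2\rfloor$. There is a nonempty open set of pairs of degrees $n_1,n_2$ for which $\Sigma_k$ has an unbounded trajectory.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:proofs}.\end{IEEEproof}

\begin{example}
Take two scalar modes of order $10$, so that $k=9$ is arbitrary switching with continuous state. For $k\leq10$ an open set of pairs is unstable. For $11\leq k\leq17$ unstable pairs exist, but they form a null set. For $k\geq18$ every pair is stable. \qed
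\end{example}

\section{Conclusions}

For two scalar modes we have determined how far the positive-real test can be relaxed by completions and by smoothness. Under standard gluing conditions, strictly proper completions fail as soon as the orders differ by two. With $k\geq n_1-1$ continuous derivatives, completions are valid up to degree $2k+2-n$ and no further, until at $k=n-2$ they become unnecessary. For $n_1\geq3$ and $n_2\geq2$, the least $k$ that makes almost every pair stable is $\lfloor n/2\rfloor+1$. Of our sufficient conditions only Th.~\ref{th:wronski} covers several variables; the multivariable forms of Th.s~\ref{th:suff} and~\ref{th:generic} are left open.

\appendices

\section{Background material}\label{app:back}

\subsection{Notation}
We write $j$ for the imaginary unit and $p'$ for the derivative of $p$. The zero polynomial has degree $-\infty$. A nonzero real polynomial is \emph{Hurwitz} if all its roots have negative real part. The coefficients of a monic Hurwitz polynomial are positive.

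\subsection{Linear differential behaviours}\label{app:beh}
Let $R$ be a square nonsingular real polynomial matrix. The behaviour $\ker R\derb$ is the set of smooth solutions of $R\derb w=0$. Its McMillan degree is $\deg\det R$, and it is asymptotically stable if and only if $\det R$ is Hurwitz \cite{PW}. Multiplication by the adjugate of $R$ shows that $(\det R)\derb$ annihilates each component of each solution.

The \emph{annihilator} of a scalar solution $u$ is the monic polynomial $a$ of least degree with $a\derb u=0$. Its degree is the \emph{order} of $u$. Define
\[
W_r(u):=\det\left[u^{(i+l)}\right]_{i,l=0,\dots,r-1}\;.
\]
If $u$ has order $r\geq1$, then $u,u',\dots,u^{(r-1)}$ is a basis of $\ker a\derb$, and $W_r(u)$ is its Wronskian. Writing $a=\xi^r+\alpha\xi^{r-1}+\cdots$, Liouville's formula gives
\begin{equation}\label{eq:liouville}
W_r(u)(t)=e^{-\alpha t}\,W_r(u)(0)\neq0\;.
\end{equation}

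\subsection{Quadratic differential forms}
A symmetric polynomial $\Phi(\zeta,\eta)=\sum\Phi_{i,l}\zeta^i\eta^l$ defines the form $Q_\Phi(w):=\sum\Phi_{i,l}w^{(i)}w^{(l)}$. Differentiation in time corresponds to multiplication of $\Phi$ by $\zeta+\eta$ \cite{QDF}. A real even polynomial that is positive on the imaginary axis equals $f(-\xi)f(\xi)$ for some Hurwitz $f$.

\subsection{Differentials, valuations and analytic sets}\label{app:alg}
Let $\FF\subset\MM$ be fields of characteristic zero. The space $\Omega_{\MM/\FF}$ of K\"ahler differentials is the $\MM$-vector space generated by symbols $df$, $f\in\MM$, subject to additivity, the product rule, and $df=0$ for $f\in\FF$. Elements with linearly independent differentials are algebraically independent over $\FF$. A derivation $\partial$ of $\MM$ that vanishes on $\FF$ induces a linear functional $df\mapsto\partial f$. It also induces an additive map, the \emph{Lie derivative}, sending $a\,df$ to $(\partial a)\,df+a\,d(\partial f)$. We use the following published results.
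\begin{itemize}
\item[{\bf F1.}] If $c_l\in\FF$ are linearly independent over $\Q$ and $\sum_l c_l\,df_l/f_l+dg=0$ in $\Omega_{\MM/\FF}$, then every $f_l$ is algebraic over $\FF$ (Prop.~4 of \cite{Rosenlicht}).
\item[{\bf F2.}] A valuation of a field extends to every larger field, possibly with a larger ordered group of values (Chevalley's theorem; see sect.~3.1 of \cite{EP}).
\item[{\bf F3.}] A set defined locally by real-analytic equations in an open subset of Euclidean space is a countable union of real-analytic submanifolds (see sect.~2 of \cite{BM}).
\end{itemize}

\section{Proofs}\label{app:proofs}

\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:jump}]
Bijectivity is Lagrange interpolation at the roots of $P$, with conjugate data at conjugate roots. Expanding the partial fractions at infinity gives
\[
\frac{J(\xi)}{P(\xi)}=\sum_{P(\nu)=0}\frac{J(\nu)}{P'(\nu)(\xi-\nu)}=\sum_{i\geq0}(u_J-v_J)^{(i)}(0)\,\xi^{-i-1}\;.
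\]
The first $k+1$ coefficients vanish exactly when $\deg J-\deg P\leq-k-2$.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Prop.~\ref{prop:seed}]
If $J_0$ vanished at a zero of $F$ or of $G$, so would $J_1$. Hence $J_0$ is nonzero at every root of $pq$. A common root $\nu$ of $p$ and $q$ would then satisfy $e^{(\tau+\sigma)\nu}=\kappa>1$, which is impossible for $\re\nu<0$. Thus $p$ and $q$ are coprime, and Lemma~\ref{lem:jump} applies.

The equations $F(\lambda)=0$ and $G(\mu)=0$ give
\[
u_{J_0}(t+\tau)=u_{J_1}(t)\;,\qquad v_{J_1}(t+\sigma)=\kappa\,v_{J_0}(t)\;.
\]
Set $w(t):=u_{J_0}(t)$ for $t<\tau$, and $w(t):=v_{J_1}(t-\tau)$ for $\tau\leq t<\tau+\sigma$. Continue by $w(t+\tau+\sigma):=\kappa w(t)$ for $t\geq0$. Up to a time shift, the functions joined at $\tau$ are $u_{J_1}$ and $v_{J_1}$, and those joined at $\tau+\sigma$ are $\kappa v_{J_0}$ and $\kappa u_{J_0}$. Lemma~\ref{lem:jump} gives the stated smoothness. Since $u_{J_0}\neq0$ and $\kappa>1$, the trajectory is unbounded.
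\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:lambert}]
For this seed, $F(-z/(\pi a))=0$ is equivalent to $ze^z=\pi a$, and $G(z/\sigma)=0$ is equivalent to $ze^z=-\frac14$. All solutions are simple, because the derivative of $ze^z$ vanishes only at $z=-1$. We need a self-conjugate set of $a$ solutions of the first equation with $\re z>0$, and one of $b$ solutions of the second with $\re z<0$.

For real $y\notin\pi\Z$, the point $z=-y\cot y+jy$ satisfies
\[
ze^z=\phi(y):=-\frac{y}{\sin y}\,e^{-y\cot y}\;.
\]
Let $l\geq1$ be an integer. On $(2\pi l-\frac\pi2,2\pi l)$ we have $\re z>0$, and $\phi$ runs from $2\pi l-\frac\pi2$ to $+\infty$. It therefore takes the value $\pi a$ if $l\leq a/2$. On $(2\pi l,2\pi l+\frac\pi2)$ we have $\re z<0$, and $\phi$ runs from $0$ to $-2\pi l-\frac\pi2$. It therefore takes the value $-\frac14$.

This supplies $\lfloor a/2\rfloor$ and $\lfloor b/2\rfloor$ conjugate pairs. If $a$ is odd, add the positive solution of $ze^z=\pi a$. If $b$ is odd, add the solution of $ze^z=-\frac14$ in $(-1,0)$. Let $p_*$ have the roots $-z/(\pi a)$ with $z$ in the first set, and let $q_*$ have the second set as its roots.
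\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Th.~\ref{th:wronski}]
By App.~\ref{app:beh} we can treat each component separately. So let $w$ be scalar and of class $C^{n-2}$, with modes given by monic Hurwitz polynomials $p_i$ of degrees $n_i$. If $w$ has finitely many breaks, its last piece tends to zero. Otherwise, let the breaks be $t_1<t_2<\cdots$. Let $w_h$ be the piece following $t_h$, let $w_0$ be the first piece, and let $a_h$ be the annihilator of $w_h$.

Let $i\neq l$ be the modes active just before and just after $t_h$. Then $a_{h-1}$ divides $p_i$ and $a_h$ divides $p_l$. The nonzero function $w_h-w_{h-1}$ has a zero of multiplicity at least $n-1$ at $t_h$, so its order is at least $n$. Consequently
\[
n\leq\deg\operatorname{lcm}(a_{h-1},a_h)\leq n_i+n_l\leq n\;.
\]
It follows that $a_{h-1}=p_i$ and $a_h=p_l$, that these are coprime, and that their degrees are $n_1$ and $n_2$ in some order.

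For such polynomials $a,b$, let $g\in\ker(ab)\derb$ have initial values $0,\dots,0,1$ at $t=0$. Decompose it uniquely as $g=g_{a,b}+g_{b,a}$, with $g_{a,b}\in\ker a\derb$ and $g_{b,a}\in\ker b\derb$. There are constants $c_h\neq0$ such that
\begin{equation}\label{eq:pieces}
w_h(t_h+t)=c_h\,g_{a_h,a_{h-1}}(t)\;,\qquad w_{h-1}(t_h+t)=-c_h\,g_{a_{h-1},a_h}(t)\;.
\end{equation}
Only finitely many functions $g_{a,b}$ occur, and each is bounded on $[0,\infty)$. It therefore suffices to prove that $c_h\to0$.

Define $V_h:=|W_{n_1}(u)(t_h)|$, where $u$ is a piece of order $n_1$ adjacent to $t_h$. If $n_1=n_2$, both adjacent pieces give the same value, because $W_{n_1}$ involves derivatives only up to order $2n_1-2=n-2$. By (\ref{eq:liouville}) and (\ref{eq:pieces}), the ratio $V_h/|c_h|^{n_1}$ takes finitely many values, all positive. Let $\alpha>0$ be the least of the coefficients of $\xi^{n_i-1}$ in $p_i$. We claim that
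\begin{equation}\label{eq:decay}
V_{h+1}\leq e^{-\alpha(t_{h+1}-t_h)}\,V_h\;.
\end{equation}

If $w_h$ has order $n_1$, this follows from (\ref{eq:liouville}). Otherwise $n_2<n_1$, so only one mode has degree $n_1$, and $a_{h-1}=a_{h+1}=p_1$. The same two functions then occur in (\ref{eq:pieces}) at $t_h$ and at $t_{h+1}$. Applying (\ref{eq:liouville}) to $W_{n_2}(w_h)$ gives $|c_{h+1}/c_h|^{n_2}\leq e^{-\alpha(t_{h+1}-t_h)}$, while $V_{h+1}/V_h=|c_{h+1}/c_h|^{n_1}$. This proves (\ref{eq:decay}). Since $t_h\to\infty$, we obtain $V_h\to0$, and so $c_h\to0$.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Th.~\ref{th:suff}]
The completion $M$ has degree at most $(k+1-n_1)+(k+1-n_2)$, and both summands are nonnegative. Replace each monomial of $M$ by a product $(-\zeta)^i\eta^l$ of the same total degree, with $i\leq k+1-n_1$ and $l\leq k+1-n_2$. This gives a polynomial $\widetilde M$ with $\widetilde M(-\xi,\xi)=M(\xi)$. Define
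\[
\Phi(\zeta,\eta):=p(\zeta)\widetilde M(\zeta,\eta)q(\eta)+p(\eta)\widetilde M(\eta,\zeta)q(\zeta)\;.
\]
It has degree at most $k+1$ in each variable. The form $Q_\Phi(w)$ is a linear combination of products of a derivative of $p\derb w$ with a derivative of $q\derb w$. Hence it vanishes on both modes.

We have $\Phi(-j\omega,j\omega)=2|p(j\omega)|^2\re(Mq/p)(j\omega)>0$. Thus $\Phi(-\xi,\xi)=f(-\xi)f(\xi)$, with $f$ Hurwitz of degree at most $k+1$. Then
\[
\Psi(\zeta,\eta):=\frac{\Phi(\zeta,\eta)-f(\zeta)f(\eta)}{\zeta+\eta}
\]
is a polynomial of degree at most $k$ in each variable. For $u$ in either mode, $\frac{d}{dt}Q_\Psi(u)=-\left(f\derb u\right)^2$. Since the modes are stable,
\begin{equation}\label{eq:storage}
Q_\Psi(u)(t)=\int_t^\infty\left(f\derb u\right)^2\geq0\;.
\end{equation}

Let $w$ be a trajectory of $\Sigma_k$. The function $Q_\Psi(w)$ is continuous at the switching instants, so it is nonnegative and nonincreasing. Hence $f\derb w$ is square integrable on $[0,\infty)$.

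If $\deg f\geq1$, the derivatives of $w$ of order less than $\deg f$ are locally absolutely continuous. They form the state of a stable linear system with a square integrable input, so $w\to0$. If $f$ is constant, then $w$ is square integrable. Moreover, (\ref{eq:storage}) shows that $Q_\Psi$ is positive definite on each mode, so $w'$ is bounded on $[0,\infty)$. Being Lipschitz and square integrable, $w$ again tends to zero.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Th.~\ref{th:lower}]
We first show how to raise the degrees of an example. Call a completion $M$ \emph{firm} if $\deg M+n$ is odd and the positive even polynomial
\[
T(\omega):=\re\left[M(j\omega)q(j\omega)p(-j\omega)\right]
\]
has degree $\deg M+n-1$. This is the largest degree that parity permits. A firm completion therefore remains a firm completion after small changes in the coefficients of $p$ and $q$.

\begin{lemma}\label{lem:pad}
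Let $(p,q)$ fit a coprime seed and have a firm completion $M$. Then there is another pair that fits a coprime seed and has the firm completion $M$, with the degrees of $p$, $q$, $J_0$ and $J_1$ all increased by one.
\end{lemma}
\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:pad}]
Choose $\gamma>0$ with $F(-\gamma)G(-\gamma)\neq0$, and multiply $p$, $q$, $J_0$ and $J_1$ by $\xi+\gamma$. The new pair fits the new seed. The polynomial $T$ is multiplied by $\omega^2+\gamma^2$, so $M$ is still firm. Now add a small constant to $J_1$ to make the seed coprime, and apply Remark~\ref{rem:persist}.
\end{IEEEproof}

Set $s:=n-3-k$, $a:=n_1-s$ and $b:=n_2-s$. The assumptions give $s\geq0$ and $a\geq b\geq2$. Take $p=p_*$ and $q(\xi)=q_*(\sigma\xi)$ from Lemma~\ref{lem:lambert}. Factorise
\[
q(\xi)=(1+\alpha\sigma\xi+\beta\sigma^2\xi^2)\,\widetilde q(\xi)\;,
\]
with $\alpha,\beta>0$ independent of $\sigma$. Define $M(\xi):=p'(\xi)\widetilde q(-\xi)$. Its degree is $a+b-3=2k+3-n$.

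Define real functions $A$ and $B$ by
\begin{equation}\label{eq:AB}
\frac{p'(j\omega)}{p(j\omega)}=\sum_{p(\lambda)=0}\frac1{j\omega-\lambda}=A(\omega)-jB(\omega)\;.
\end{equation}
Then $A>0$, the function $\omega^2A$ is bounded, and $\omega B\to a$ as $|\omega|\to\infty$. We have
\[
\re\frac{Mq}{p}(j\omega)=|\widetilde q(j\omega)|^2\left(A+\alpha\sigma\,\omega B-\beta\sigma^2\omega^2A\right)\;.
\]
Choose $\omega_0$ such that $\omega B\geq1$ for $|\omega|\geq\omega_0$. In this range the last factor is at least $\alpha\sigma-\beta\sigma^2\sup(\omega^2A)$, which is positive for small $\sigma$. On $|\omega|\leq\omega_0$ it converges uniformly to $A>0$ as $\sigma\to0$.

Fix $\sigma$ small. The last factor is then bounded above and below by positive constants. Thus $M$ is a completion, and $\deg T=2a+2(b-2)$ shows that it is firm. Apply Lemma~\ref{lem:pad} $s$ times. We obtain a pair of degrees $n_1,n_2$ with completion $M$, which fits a coprime seed with $\deg J_0=s$ and $\deg J_1=s+1$. By Prop.~\ref{prop:seed}, the pair is coprime and has an unbounded trajectory with $n-3-s=k$ continuous derivatives.
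\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Th.~\ref{th:standard}]
Let $r:=n_1-n_2\geq2$. We first construct a pair of degrees $r+1$ and $1$. For small $\varepsilon>0$ consider the coprime seed
\[
J_0=1\;,\quad J_1=-\xi(1+\varepsilon\xi)\;,\quad\tau=\pi r\;,\quad\sigma=\varepsilon\;,\quad\kappa=\frac{e^{-1/2}}{4\varepsilon}\;.
\]
At $\varepsilon=0$, the function $F$ is that of Lemma~\ref{lem:lambert} with $a=r$. Hence there are monic Hurwitz polynomials $p_\varepsilon$ of degree $r$, converging to $p_*$, whose roots are distinct simple zeros of $F$. Moreover,
\[
\varepsilon F(-z/\varepsilon)=z(1-z)-\varepsilon e^{-\tau z/\varepsilon}
\]
converges uniformly to $z(1-z)$ on $|z-1|\leq\frac14$. By Rouch\'e's theorem and conjugate symmetry, $F$ has a further simple real zero $-\Lambda$, with $\varepsilon\Lambda\to1$.

Put $c:=1/(2\varepsilon)$. Then $J_1(-c)=1/(4\varepsilon)$ and $J_1'(-c)=0$, so that $G(-c)=0$ and $G'(-c)=\sigma\kappa\neq0$. Thus $p:=(\xi+\Lambda)p_\varepsilon$ and $q:=\xi+c$ fit the seed.

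Let $M:=p_\varepsilon'$, so that $Mq/p$ is strictly proper. Define $A$ and $B$ by (\ref{eq:AB}), with $p_\varepsilon$ in place of $p$. Then
\[
\re\frac{Mq}{p}(j\omega)=\frac{(c\Lambda+\omega^2)A+(\Lambda-c)\,\omega B}{\Lambda^2+\omega^2}\;.
\]
Since $p_\varepsilon\to p_*$, there is an $\omega_0$ such that $\omega B\geq1$ for $|\omega|\geq\omega_0$ and all small $\varepsilon$. In this range the numerator is at least $\Lambda-c>0$. On $|\omega|\leq\omega_0$, the function $A$ is bounded below by a positive constant and $\omega B$ is bounded, uniformly in $\varepsilon$. Here $c\Lambda$ is of order $\varepsilon^{-2}$ and $\Lambda-c$ of order $\varepsilon^{-1}$, so the numerator is positive for small $\varepsilon$. Hence $M$ is a completion. It is firm, because $\deg T=2r$.

Apply Lemma~\ref{lem:pad} $n_2-1$ times. The resulting pair has degrees $n_1,n_2$ and the strictly proper completion $M$. It fits a coprime seed with $\deg J_0=n_2-1$ and $\deg J_1=n_2+1$. Prop.~\ref{prop:seed} shows that the pair is coprime, and gives an unbounded trajectory. This trajectory has $n_1-1$ continuous derivatives at the switches to $\B_1$, and $n_1-3\geq n_2-1$ at the switches to $\B_2$. It therefore satisfies the standard gluing conditions.
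\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Th.~\ref{th:generic}]
We begin with two lemmas. Let $\MM$ be the field of meromorphic functions on a polydisc in $\C^D$, with coordinates $\nu=(\nu_1,\dots,\nu_D)$, and let $\FF:=\C(\nu)$. For holomorphic $y$ define the K\"ahler differentials
\[
L(y):=\frac{d(e^y)}{e^y}\;,\qquad\theta(y):=L(y)-dy\;.
\]
Both are $\Q$-linear in $y$ and vanish on constants. The first lemma is the core of Ax's argument \cite{Ax}; we recall its proof.

\begin{lemma}\label{lem:ax}
If the holomorphic functions $y_1,\dots,y_r$ are linearly independent over $\Q$ modulo constants, then $\theta(y_1),\dots,\theta(y_r)$ are linearly independent over $\MM$ in $\Omega_{\MM/\FF}$.
\end{lemma}
\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:ax}]
A dependence lifts to an equation $\sum a_i\theta(y_i)=\sum b_l\,d\nu_l$ in $\Omega_{\MM/\C}$. The functional induced by $\partial/\partial\nu_l$ annihilates each $\theta(y_i)$, so all $b_l$ vanish.

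Take a nontrivial relation $\sum a_i\theta(y_i)=0$ in $\Omega_{\MM/\C}$ with the fewest terms, and with one coefficient equal to $1$. The Lie derivative along $\partial/\partial\nu_l$ annihilates each $\theta(y_i)$, so it gives the shorter relation $\sum(\partial a_i/\partial\nu_l)\theta(y_i)=0$. Hence all $a_i$ are constant.

Write $a_i=\sum_l c_l\beta_{l,i}$, with $\beta_{l,i}\in\Z$ and with $c_l\in\C$ linearly independent over $\Q$. Put $f_l:=\exp(\sum_i\beta_{l,i}y_i)$. The relation becomes $\sum c_l\,df_l/f_l-d(\sum a_iy_i)=0$. By {\bf F1} every $f_l$ is constant. Thus all $\beta_{l,i}$ vanish, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:val}
Let $\tau_h$ be finitely many holomorphic functions, none identically zero. There is a valuation $\val$ of $\MM$, trivial on $\FF$, such that for each $h$ no three of the values $\val(e^{\tau_h\nu_1}),\dots,\val(e^{\tau_h\nu_D})$ are equal.
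\end{lemma}
\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:val}]
Let $U$ be the $\Q$-vector space spanned by the classes $y_{h,a}$ of the functions $\tau_h\nu_a$ modulo constants. Extend $L$ and $\theta$ to $\MM$-linear maps from $U\otimes_\Q\MM$ to $\Omega_{\MM/\FF}$. By Lemma~\ref{lem:ax}, $\theta$ is injective. For $x\in\MM^D$, let $H(x)$ be the $\MM$-span of the elements
\begin{equation}\label{eq:gens}
y_{h,a}\otimes x_b-y_{h,b}\otimes x_a\qquad\mbox{for all }h,a,b\;.
\end{equation}
In $\Omega_{\MM/\FF}$ we have $\nu_b\,d(\tau_h\nu_a)-\nu_a\,d(\tau_h\nu_b)=0$. Hence $L=\theta$ on $H(\nu)$, and $\dim L(H(\nu))=\dim H(\nu)$.

We now replace $\nu$ by a rational point. The dimension of $H(x)$ is the rank of a matrix of linear forms in $x$ with rational coefficients. Since the $\nu_a$ are algebraically independent, $\dim H(x)\leq\dim H(\nu)$ for every $x$. The dimension of $L(H(x))$ is the rank of a matrix of linear forms in $x$ with coefficients in $\MM$. A minor that is nonzero at $\nu$ is a nonzero polynomial in $x$, so it does not vanish on all of $\Q^D$. We can therefore choose a nonzero $x\in\Q^D$, outside any prescribed finite union of hyperplanes, such that
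\[
\dim L(H(x))\geq\dim H(\nu)\geq\dim H(x)\;.
\]
For this $x$, the map $L$ is injective on $H(x)$.

The hyperplanes to avoid are the following. Let $E_h$ be the space of those $\beta\in\Q^D$ for which $\tau_h\,\beta^\top\nu$ is constant. This constant is nonzero if $\beta\neq0$. Two nonzero elements of $E_h$ thus give proportional linear forms in $\nu$, so $\dim E_h\leq1$. We choose $x$ such that $\beta^\top x\neq0$ for all $h$ and all nonzero $\beta\in E_h$.

Let $H_0\subseteq U$ be the $\Q$-span of the elements (\ref{eq:gens}) for this $x$, and let the functions $u_1,\dots,u_r$ represent a basis of $H_0$. The differentials $L(u_i)$ are linearly independent, so the $e^{u_i}$ are algebraically independent over $\FF$. Assign to each nonzero polynomial in the $e^{u_i}$ over $\FF$ its lexicographically least exponent in $\Z^r$. This defines a valuation, trivial on $\FF$, which we extend to $\MM$ by {\bf F2}. By construction, the additive map $y\mapsto\val(e^y)$ is injective on $H_0$.

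Suppose that for some $h$ three of the values in the statement are equal. There is a nonzero $\beta\in\Z^D$, supported on the three indices, with $\sum_a\beta_a=0$ and $\beta^\top x=0$. Put $y:=\tau_h\,\beta^\top\nu$. The first equation gives $\val(e^y)=0$. The second shows that the class of $y$ lies in $H_0$, because the coefficient vectors in (\ref{eq:gens}) span the orthogonal complement of $x$. Hence $y$ is constant and $\beta\in E_h$. This contradicts the choice of $x$.
\end{IEEEproof}

We resume the proof of the theorem, with $D:=n_1+\dots+n_N$. Discard the null set of banks for which $p_1\cdots p_N$ has a multiple root. Each nonzero piece then belongs to exactly one mode. We assign zero pieces to an auxiliary mode $p_0:=1$, with $n_0:=0$. Adjacent pieces then have different modes.

Consider $S\geq1$ consecutive breaks $t_1<\dots<t_S$ of a trajectory of $\Sigma_k$. Let $i_0,\dots,i_S$ be the modes of the adjacent pieces, and let $\tau_h:=t_{h+1}-t_h$. Apply Lemma~\ref{lem:jump} at $t_h$, with $p=p_{i_h}$ and $q=p_{i_{h-1}}$. It gives nonzero polynomials $J_1,\dots,J_S$ with
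\[
\deg J_h\leq d_h:=n_{i_{h-1}}+n_{i_h}-2-k\;.
\]
Comparing the two expressions for each interior piece, we obtain
\begin{equation}\label{eq:chain}
p_{i_{h+1}}(\lambda)\,e^{\tau_h\lambda}J_h(\lambda)+p_{i_{h-1}}(\lambda)\,J_{h+1}(\lambda)=0
\end{equation}
for $1\leq h<S$ and every root $\lambda$ of $p_{i_h}$.

Fix the word $i_0,\dots,i_S$. Suppose that the banks for which (\ref{eq:chain}) has a solution, with $\tau_h>0$ and $J_h\neq0$ of degree at most $d_h$, do not form a null set. We claim that
\begin{equation}\label{eq:count}
Sk+2\leq n_{i_0}+\dots+n_{i_S}\;.
\end{equation}

Simple roots are locally analytic functions of the coefficients. So {\bf F3} applies to the set of solutions, in the space of banks, dwell times and nonzero polynomials. By Sard's theorem, the projection of one of the resulting manifolds to the space of banks is a submersion at some point. Hence on an open set of banks there is a solution $\tau_h,J_h$ depending real-analytically on the bank. Extend it holomorphically, and use the $D$ roots $\nu_1,\dots,\nu_D$ of $p_1\cdots p_N$ as coordinates on a small polydisc. By the identity theorem, (\ref{eq:chain}) holds in $\MM$, with $\tau_h\neq0$ and $J_h\neq0$.

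Take the valuation of Lemma~\ref{lem:val}. Let $c_h$ be a coefficient of $J_h$ of least value. The reduction of $J_h/c_h$ to the residue field is a nonzero polynomial of degree at most $d_h$. The field $\FF$ embeds in the residue field, so the $\nu_a$ remain distinct there. Therefore $\val J_h(\nu_a)=\val c_h$ for all but at most $d_h$ indices $a$. Call the pairs $(h,a)$ where this fails \emph{exceptional}.

Let $\nu_a$ be a root of $p_{i_h}$, where $1\leq h<S$. The factors $p_{i_{h\pm1}}(\nu_a)$ are nonzero elements of $\FF$. If neither $(h,a)$ nor $(h+1,a)$ is exceptional, then (\ref{eq:chain}) gives
\[
\val(e^{\tau_h\nu_a})=\val c_{h+1}-\val c_h\;.
\]
The right-hand side does not depend on $a$. By Lemma~\ref{lem:val}, this can happen for at most two roots of $p_{i_h}$. Thus the $h$-th piece accounts for at least $n_{i_h}-2$ exceptional pairs. No pair is counted twice, because adjacent modes have no common root. Consequently
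\[
\sum_{h=1}^{S-1}(n_{i_h}-2)\leq\sum_{h=1}^Sd_h\;,
\]
which is (\ref{eq:count}).

There are countably many words. Hence, outside one null set of banks, (\ref{eq:count}) holds for all consecutive breaks of all trajectories. Since $n_{i_{h-1}}+n_{i_h}\leq n$, twice its right-hand side is at most $Sn+2n_1$. This gives $S(2k-n)\leq2n_1-4$, as required. A trajectory with finitely many breaks ends in a single piece, and so tends to zero.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Th.~\ref{th:open}]
Let $d:=n-2-k=\lceil n/2\rceil-2$; then $d\geq1$. We find a coprime seed, with $J_0$ and $J_1$ of degree $d$, at which the map from seeds to pairs given by Remark~\ref{rem:persist} is a submersion. Its image near that seed contains an open set, and Prop.~\ref{prop:seed} then proves the theorem.

For a pair fitting a seed, put $P:=pq$ and $\Pi:=J_0J_1$, and define
\[
s_i:=\sum_{p(\lambda)=0}\frac{\lambda^i\,\Pi(\lambda)}{P'(\lambda)}\;,\qquad\Delta:=s_0s_2-s_1^2\;.
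\]
We use the identity
\begin{equation}\label{eq:residue}
\sum_{P(\nu)=0}\frac{\nu^i}{P'(\nu)}=0\;,\qquad 0\leq i\leq n-2\;,
\end{equation}
which follows from Lemma~\ref{lem:jump} with $J=1$.

We first arrange that $\Delta\neq0$. Take the pair of Lemma~\ref{lem:lambert} with $a=n_1$ and $b=n_2$; it is coprime by Prop.~\ref{prop:seed}. Its roots are nonzero, so it still fits if we replace $(J_0,J_1)$ by $(\xi^l,-\xi^{l+1})$. We choose $l$ with $0\leq l\leq d-1$ as follows.

If $n_2=2$, take $l=0$. Let $\mu_1,\mu_2$ be the roots of $q$. Since $n\geq5$, (\ref{eq:residue}) gives $s_i=\sum_h\mu_h^{i+1}/P'(\mu_h)$ for $i\leq2$. Hence
\[
\Delta=\frac{\mu_1\mu_2(\mu_1-\mu_2)^2}{P'(\mu_1)P'(\mu_2)}\neq0\;.
\]

If $n_2\geq3$, take $l=\lfloor n_1/2\rfloor-1$, which is at most $d-1$. As $\sigma\to0$, the polynomial $p$ stays fixed and $q\to1$, so that $s_i\to-\sum_\lambda\lambda^{i+2l+1}/p'(\lambda)$. Write $p=\xi^{n_1}+a_1\xi^{n_1-1}+a_2\xi^{n_1-2}+\cdots$. Expanding $1/p$ at infinity shows that $\sum_\lambda\lambda^i/p'(\lambda)$ equals
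\[
0\;,\quad 1\;,\quad -a_1\;,\quad a_1^2-a_2\qquad\mbox{for }i=n_1-2,\dots,n_1+1\;.
\]
Now $2l+1$ equals $n_1-2$ for odd $n_1$, and $n_1-1$ for even $n_1$. Thus $\Delta$ tends to $-1$ or to $-a_2<0$, and it is nonzero for small $\sigma$.

In both cases, perturb $J_0$ and $J_1$ to coprime polynomials of degree exactly $d$, and follow the pair by Remark~\ref{rem:persist}. By continuity we still have $\Delta\neq0$.

We now differentiate the roots with respect to the seed, denoting variations by dots and allowing them to be complex. Put $E:=J_0\dot J_1-J_1\dot J_0$. At the roots $\lambda$ of $p$ and $\mu$ of $q$, the variations of $F$ and $G$ satisfy
\begin{align*}
J_0(\lambda)\dot F(\lambda)&=E(\lambda)-\dot\tau\,\lambda\,\Pi(\lambda)\;,\\
e^{-\sigma\mu}J_0(\mu)\dot G(\mu)&=E(\mu)+\left(\dot\sigma\,\mu-\dot\kappa/\kappa\right)\Pi(\mu)\;.
\end{align*}
The zeros are simple and $J_0$ does not vanish at them. So the variation of each root is a fixed nonzero multiple of the corresponding right-hand side. Regard these right-hand sides as one function on the $n$ roots of $P$, and let $\mathcal V$ be the space of all functions so obtained. We must show that $\dim\mathcal V=n$.

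By coprimeness, the map $(\dot J_0,\dot J_1)\mapsto E$ has a one-dimensional kernel. Hence $E$ ranges over all polynomials of degree at most $2d$. Let $\chi$ be the indicator function of the roots of $p$. Then $\mathcal V$ also contains $\xi\Pi\chi$, $\xi\Pi(1-\chi)$ and $\Pi(1-\chi)$. Since $\deg\Pi=2d$, it follows that $\mathcal V$ contains $\Pi\chi$, $\xi\Pi\chi$ and all polynomials of degree at most $2d+1$. Note that $2d+1\geq n-3$.

The polynomials of degree at most $n-3$ form a subspace of dimension $n-2$. By (\ref{eq:residue}), it is annihilated by the two functionals $f\mapsto\sum_{P(\nu)=0}\nu^if(\nu)/P'(\nu)$, $i=0,1$. Their matrix on $\Pi\chi$ and $\xi\Pi\chi$ has determinant $\Delta\neq0$. Therefore $\dim\mathcal V=n$.

The passage from simple roots to the coefficients of monic polynomials is locally invertible. The Jacobian of the map from seeds to pairs thus has rank $n$ over $\C$. Being a real matrix, it has rank $n$ over $\R$, and the map is a submersion.
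\end{IEEEproof}

\end{document}
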